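# The Time to Learn a Joint Ranking: Nearly Tight Bounds for Information Asymmetric Cascading Bandits with Fixed List Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multi-agent cascading bandit of Guo et al. (2025), $M$ players with $L$ items each build a list of $K$ joint items out of $N=L^M$. We determine how many rounds they need, in the worst case, to display an $\varepsilon$-optimal list. Our results assume $N\ge 200K$ and $\varepsilon\le 1/22$, allow a shared random seed, and are tight for fixed $K$ up to powers of $\log(ML)$. With private clicks and observed actions, the answer is $N+N/(M\varepsilon^2)$. With private clicks and hidden actions, it is $N/\varepsilon+N/(M\varepsilon^2)$ for $K\ge2$ and $N/\varepsilon^2$ for $K=1$. Thus repeated items let the players pool their clicks, but only about $1/\varepsilon$ players can usefully contribute. The lower bound holds for all strategies. Its main ingredient is a communication lower bound for distributed search in which the queries are adaptive, jointly controlled and unobserved.

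**Keywords:** Cascading Bandits, Multiplayer, Information Asymmetry, Lower Bounds, Communication Complexity

## 1 Introduction

A recommendation is often assembled by several parties, each responsible for one of its components. Guo et al. (2025) model this by giving each of $M$ players one coordinate of every item in the cascading bandit of Kveton et al. (2015). Following Chang et al. (2022), they consider hidden actions (Problem A), independent private clicks (Problem B), and both together (Problem C). They give an algorithm and a regret upper bound for each problem, and no lower bounds.

In Problems B and C the team receives $M$ observations per round, yet the bounds of Guo et al. show no gain from this. Their model also has a feature that could produce such a gain. An item that appears twice in a list is never clicked the second time. They introduce this as a penalty, but it also lets a player signal to teammates who cannot see its actions.

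We ask how much any algorithm can gain in this way. We measure the *learning time*: the number of rounds after which the team can display a list whose one-round regret is at most $\varepsilon$. This is how long an elimination or explore-then-commit algorithm must wait before it can settle on such a list.

**Our contribution.** Let $N=L^M\ge200K$ and $\varepsilon\le1/22$, and allow a shared random seed. For fixed $K$, and up to powers of $\log(ML)$, the learning times are as follows.

- **Problem A: Action Asymmetry.** The time is $N/\varepsilon^2$, as for a single agent.
- **Problem B: Reward Asymmetry.** The time is $N+N/(M\varepsilon^2)$, as for a center that sees every click.
- **Problem C: Action and Reward Asymmetry.** The time is $N/\varepsilon+N/(M\varepsilon^2)$ for $K\ge2$, and $N/\varepsilon^2$ for $K=1$.

The first two are benchmarks, and the third is the main result. For $K\ge2$, the best speed-up over a single agent is about $\min\{M,1/\varepsilon\}$ with hidden actions, against $\min\{M,1/\varepsilon^2\}$ with observed actions. Since $\log N=M\log L$, losing one factor of $\log N$ would conceal the whole effect. Neither our upper nor our lower bounds lose this factor.

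**Related Works.** Single-agent identification of good sets and lists is studied by Kalyanakrishnan and Stone (2010) and Zhong et al. (2020). The closest multi-agent work is that of Xu et al. (2026), who identify the top $K$ joint arms under the same three information structures. Their guarantees use one player's sample stream, and their bound for Problem C is four times their bound for Problem B. We show that in the cascade model the optimal times can differ by a factor of nearly $\sqrt M$ for $K\ge 2$. Wang et al. (2026) extend the model of Guo et al. to multiple clicks and leave lower bounds open.

Signalling through observed actions appears in Chang and Lu (2023), and Parada et al. (2026) use it to pool samples. Our repeated-item channel is an analogue of the forced collisions of Boursier and Perchet (2019) and the coded version of Shi et al. (2020).

Our lower bound is closest to the hide-and-seek problem of Shamir (2014) and the distributed detection bounds of Braverman et al. (2016). Those results need the players' data to be independent given the instance. Here each player's private data influence which item everyone samples, so independence fails. Publishing the queries would restore it, but the queries carry enough bits to pool all the observations. We therefore prove a communication bound in which the queries remain hidden.

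## 2 Preliminaries and Problem Statements

### 2.1 Multi-Agent Cascading Bandits

Let $L\ge2$. The joint items are the $N=L^M$ elements of $[L]^M$, with unknown attraction probabilities $w(x)\in[0,1]$. In each round, player $i$ chooses coordinate $i$ of each of the $K$ entries of a list $A$. A user is attracted by each item independently and clicks the first attractive position, if there is one. The click probability is
$$r(A)=1-\prod_{x\in A}(1-w(x)),$$
where the product is over distinct items. The *loss* of $A$ is $\max_{A'}r(A')-r(A)$. The regret $R_T$ is the expected total loss over $T$ rounds.

**Problem A.** All players see the click position of one common user. They do not see each other's actions.

**Problem B.** Each player sees the click position of its own independent user. All actions are observed.

**Problem C.** Each player sees only the click position of its own independent user.

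**Remark 1** *As in Remark 2 of Guo et al. (2025), a user reacts identically to all copies of an item. Hence only the first copy can be clicked.*

**Definition 2** *For $X\in\{A,B,C\}$, the learning time $\tau_X(\varepsilon)$ is the least $T$ for which some strategy in Problem $X$ has the following property. For every $w$, the list displayed in round $T+1$ has loss at most $\varepsilon$ with probability at least $2/3$. Strategies may use private and shared randomness.*

Logarithms are natural, and $g=\log(ML)$. The letter $c$ denotes positive absolute constants. Constants $C_K$, and those in $O_K(\cdot)$, depend only on $K$.

### 2.2 Search with Hidden Queries

**Definition 3** *The search game has $n$ steps, a target $x\in[L]^M$ and a bias $\delta\in(0,1/2]$.*

- *In step $u$, player $i$ privately chooses $a_{i,u}\in[L]$. The query is $A_u=(a_{1,u},\dots,a_{M,u})$.*
- *Player $i$ privately receives a sign $\xi_{i,u}\in\{\pm1\}$. Given the past, the signs are independent with mean $\delta\,\mathbb 1\{A_u=x\}$.*
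- *After each step, players send finitely many public messages in a fixed speaking order.*
- *At the end, the team outputs $K$ joint items, with player $i$ choosing their $i$-th coordinates.*

*Every action, message and output of a player is a deterministic function of its own signs and the messages so far.*

We write $P_x$ for the law of the signs with target $x$, and $P$ for the law under which all signs are independent and fair.

## 3 Main Results and Algorithms

### 3.1 Problems A and B

**Theorem 4** *Let $N\ge200K$ and $0<\varepsilon\le1/22$. Then*
$$\frac{cN}{K\varepsilon^2}\le\tau_A(\varepsilon)\le C_K\frac{gN}{\varepsilon^2},\qquad \frac cK\Big(N+\frac N{M\varepsilon^2}\Big)\le\tau_B(\varepsilon)\le C_K\Big(N+\frac{gN}{M\varepsilon^2}\Big).$$

Since $\tau_C\ge\tau_B$, the second lower bound also applies to Problem C.

### 3.2 Problem C: The Lower Bound

**Theorem 5** *Let $N\ge200K$ and $0<\varepsilon\le1/22$. Then*
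$$\tau_C(\varepsilon)\ge\frac{cN}{K\varepsilon\sqrt{\log(KML)}}.$$
*If $K=1$, then $\tau_C(\varepsilon)\ge cN/(g\varepsilon^2)$.*

For example, take $K=2$ and $\varepsilon=M^{-1/2}$ with $M$ large. Problem B needs $O(gN)$ rounds, while Problem C needs $\Omega(N\sqrt{M/g})$.

The proof shows that everything repeated items can convey is reproduced by $O(\log(3KM))$ public bits per position. It then applies the following result.

**Theorem 6** *There is an absolute constant $c_1>0$ with the following property. Consider a strategy for the search game with $N\ge200K$ and $n\ge N/2$, whose transcript of messages has entropy at most $b$ under $P$. If*
$$\delta^2\,\frac nN\Big(g+\frac bN\Big)\le c_1,\tag{1}$$
*then $\frac1N\sum_xP_x(x\text{ is not output})\ge3/4$.*

### 3.3 Problem C: A Matching Algorithm

**Theorem 7** *Let $N\ge200K$ and $0<\varepsilon\le1/22$. For $K\ge2$,*
$$\tau_C(\varepsilon)\le C_K\,g\Big(\frac N\varepsilon+\frac N{M\varepsilon^2}\Big).$$
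*For $K=1$, $\tau_C(\varepsilon)=O(gN/\varepsilon^2)$.*

The rate comes from a balance. Pooling the clicks of $M'$ players takes about $N/(M'\varepsilon^2)$ rounds of sampling and $NM'$ rounds of signalling, and the two are equal at $M'=1/\varepsilon$. Section 4.4 gives the details of the following algorithm.

> **Algorithm 1: `mCascadeScreen`**
>
> 1. Select $K$ good *pivots* from a small random set of items, and agree on a threshold just above the worst pivot.
> 2. Test every item against the threshold. When pooling is used, broadcast the counts by repeating or not repeating a pivot.
> 3. Hash the items that pass into a small number of buckets. Build the list greedily from the buckets and the pivots.

**Remark 8** *Suppose a strategy has $R_T\le\varepsilon T/3$ for every $w$. Replaying the list of a shared uniformly random round gives $\tau(\varepsilon)\le T$, by Markov's inequality. So our lower bounds also apply to the horizon at which average regret falls to $\varepsilon/3$.*

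## 4 Analysis

### 4.1 From Cascades to the Search Game

**Proof (Theorem 5 and the lower bounds in Theorem 4)** Fix a strategy that satisfies Definition 2 with $T$ rounds, and put $n=KT$.

First give one uniformly random item attraction 1 and all others attraction 0. That item is displayed within $T+1$ rounds with probability at most $K(T+1)/N$. This must be at least $2/3$, so $n\ge N/2$ in all three problems.

Next put $\delta=11\varepsilon$ and draw targets $x_1,\dots,x_K$ independently and uniformly. Targets have attraction $(1+\delta)/(2K)$, and other items have attraction $1/(2K)$. The scale $1/K$ follows Vial et al. (2022). We claim that for some $k$,
$$\Pr(x_k\text{ is missing from the final list})<3/4.\tag{2}$$

Otherwise the expected number of distinct missing targets is at least $K(3/4-K/N)\ge0.745K$. This number is at most $K$, so it is at least $K/2$ with probability at least $0.49$. Inserting a missing target in place of a non-target or a repeated entry gains at least
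$$\frac\delta{2K}\Big(1-\frac1K\Big)^{K-1}\ge\frac\delta{2eK}.$$
The loss is then at least $\delta/(4e)>\varepsilon$ with probability above $1/3$, a contradiction. Fix $k$ as in (2), and condition on the other targets.

*The simulation.* We run the Problem C strategy inside the search game with target $x_k$, using one step for each position of each round. The *references* of a step are the earlier positions of the same round and the other $K-1$ targets. After the step, players $i=1,\dots,M$ speak in turn. Player $i$ announces which references agree with the query in coordinates $1,\dots,i$. It can compute this from the preceding message and its own coordinates.

Each player then forms an attraction bit for the position:

- If the query repeats an earlier position, the bit is 0.
- Otherwise, if the query is one of the other targets, the bit is a fresh Bernoulli$((1+\delta)/(2K))$ variable.
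- Otherwise the bit is $\mathbb 1\{\xi_{i,u}=1\}$ times a fresh Bernoulli$(1/K)$ variable.

The player's click is the first position with bit 1. By Remark 1, this reproduces Problem C exactly. The output is the list of round $T+1$.

*The transcript.* The messages of one step are determined by the last nonempty announcement's index and one reference in it, or by the fact that all announcements are empty. This is because the common prefixes of any two references are already public. Given the earlier messages, there are therefore at most $3KM$ possibilities. For every value of the random seeds we may take $b=n\log(3KM)$. For $K=1$ there are no references, and we may take $b=0$.

If (1) held, averaging Theorem 6 over the seeds and the other targets would contradict (2). Hence
$$121\varepsilon^2\,\frac nN\Big(g+\frac bN\Big)>c_1.$$
Since $n/N\ge1/2$, both parts of Theorem 5 follow.

*Problems A and B.* Use the same simulation with all actions and signs public. We have $\sum_x\mathrm{KL}(P\|P_x)\le Mn\delta^2$. As in Auer et al. (2002), Pinsker's inequality bounds the average probability of outputting the target by
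$$K/N+\sqrt{Mn\delta^2/(2N)}.$$
So (2) forces $n\ge N/(10M\delta^2)$. Problem A needs only one sign per step, which replaces $M$ by 1. ∎

### 4.2 The Search Game

We first state a lemma for players who do not communicate. It says that a joint item chosen by such players cannot have a large likelihood ratio on average, although the ratio combines the evidence of all of them.

Fix $\alpha>0$ and $s\ge1$. A *system* has at most $M$ players, who hold mutually independent finite-valued sequences $\xi_i=(\xi_{i,u})_{u\le n}$. Let $\mathcal F_u$ be generated by the first $u$ terms of all sequences. The system also has:

- actions $a_{i,u}\in[L]$ determined by $\xi_{i,<u}$, forming a tuple $A_u$;
- variables $\eta_{i,u}$ determined by $\xi_{i,\le u}$, with $\mathbb E[\eta_{i,u}\mid\mathcal F_{u-1}]=0$ and $|\eta_{i,u}|\le\alpha$;
- for each tuple $x$, $\mathcal F_{u-1}$-measurable indicators $\sigma_u(x)\le\mathbb 1\{A_u=x\}$ with $\sum_u\sigma_u(x)\le s$, such that always
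$$W_{i,u}(x):=\prod_{v\le u}\big(1+\sigma_v(x)\eta_{i,v}\big)\in[1/2,2].$$

Truncating time gives another system. So does *freezing* player $i$: fix the whole sequence $\xi_i$ and a value of $x_i$, and delete that player.

A *guess* is a family of functions $f_i(a)\ge0$ of $\xi_i$ with $\sum_{a\in[L]}f_i(a)\le1$. Its *deficiency* is $\lambda=\sum_i\big(1-\mathbb E\sum_af_i(a)\big)$.

**Lemma 9** *If $\alpha^2sg\le2^{-18}$, then every guess in every system satisfies*
$$\Gamma:=\sum_x\mathbb E\prod_iW_{i,n}(x)f_i(x_i)\le\frac8{(1+\lambda)^2}.$$

We prove the lemma in Section 4.3.

**Proof (Theorem 6)** Put $s=\lceil200n/N\rceil$ and $\gamma^2=\delta^2s$. By (1), $\gamma^2(g+b/N)\le202c_1$. Thus $\delta$, $\gamma^2g$ and $\gamma^2b/N$ are as small as we need. Unmarked expectations are under $P$.

*Step 1: truncate the private evidence.* Define recursively
$$\Lambda_{i,u}(x)=\prod_{v\le u}\big(1+\delta\sigma_v(x)\xi_{i,v}\big),\qquad\Lambda_u(x)=\prod_i\Lambda_{i,u}(x).$$
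Here $\sigma_u(x)=1$ if $A_u=x$, fewer than $s$ earlier steps queried $x$, and $|\log\Lambda_{i,u-1}(x)|\le1/2$ for all $i$. Otherwise $\sigma_u(x)=0$. Once some $|\log\Lambda_{i,u}(x)|$ exceeds $1/2$, all these products stay constant. In particular, $|\log\Lambda_{i,u}(x)|\le0.55$ always.

*Step 2: measure what the messages reveal.* Let $F_k$ consist of the first $k$ messages, for $0\le k\le J$, where $J$ is their total number. Let $i(k)$ be the sender of message $k$. Each value of $F_k$ defines a product event in $(\xi_1,\dots,\xi_M)$, so the players are independent under $P(\cdot\mid F_k)$. Put
$$\mu^k_{i,u}=\mathbb E[\xi_{i,u}\mid\mathcal F_{u-1},F_k].$$
Given $F_k$, this is a function of $\xi_{i,<u}$. As $k$ varies, it is a martingale starting at 0. At message $k$ only the sender's martingale changes, and we call its increment $d_{u,k}$.

A sign with mean $\mu$ has relative entropy at least $\mu^2/2$ from a fair sign. Conditional independence and the chain rule for mutual information therefore give
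$$\sum_{u,k}\mathbb E\,d_{u,k}^2=\sum_{u,i}\mathbb E(\mu^J_{i,u})^2\le2\sum_uI\big((\xi_{i,u})_i;F_J\mid\mathcal F_{u-1}\big)\le2b.\tag{3}$$

Define
$$Z^k_u=\max_{l\le k}\Big(\sum_i\mu^l_{i,u}\Big)^2+\sum_i\max_{l\le k}(\mu^l_{i,u})^2,\qquad Y^k_u(x)=\sum_{v\le u}\sigma_v(x)Z^k_v.$$
The variable $Y^k_u(x)$ is determined by $(\mathcal F_{u-1},F_k)$ and is nondecreasing in both $u$ and $k$. Let $y_*=1/(100\gamma^2)$.

*Step 3: build a system for each transcript.* Set
$$\sigma^k_u(x)=\sigma_u(x)\,\mathbb 1\{Y^k_u(x)\le y_*\},\qquad\eta^k_{i,u}=\frac{1+\delta\xi_{i,u}}{1+\delta\mu^k_{i,u}}-1,$$
and let $W^k_{i,u}(x)=\prod_{v\le u}(1+\sigma^k_v(x)\eta^k_{i,v})$. Under $P(\cdot\mid F_k)$, the $\eta^k_{i,u}$ are martingale differences bounded by $\alpha=3\delta$.

On the event $Y^k_u(x)\le y_*$, we have $\Lambda_{i,u}/W^k_{i,u}=\prod_{v\le u}(1+\delta\sigma_v\mu^k_{i,v})$. Use $|\log(1+z)-z|\le z^2$ for $|z|\le1/2$, and apply Cauchy–Schwarz over the at most $s$ active steps. Since $\gamma\sqrt{y_*}+\delta^2y_*\le0.11$, on this event
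$$\Big|\log\frac{\Lambda_{i,u}(x)}{W^k_{i,u}(x)}\Big|\le0.11,\qquad\Big|\log\frac{\Lambda_u(x)}{\prod_iW^k_{i,u}(x)}\Big|\le0.11.\tag{4}$$
The products $W^k_{i,u}(x)$ stop changing as soon as $Y^k_u(x)>y_*$. Hence $|\log W^k_{i,u}(x)|\le0.66<\log2$ always.

Suppose $F_k$ includes all messages sent before step $u$. Given $F_k$, each player's actions up to step $u$ depend only on its own earlier signs. So, up to that step, $(\sigma^k,\eta^k)$ defines a system under $P(\cdot\mid F_k)$, and Lemma 9 applies to it.

Let $Q_x$ have density $\prod_iW^J_{i,n}(x)$ with respect to $P$. It is a probability measure, because $\prod_iW^J_{i,u}(x)$ is a martingale given $F_J$.

*Step 4: the messages rarely reveal much about the target.* We show that
$$\sum_xQ_x\big(Y^J_n(x)>y_*\big)\le\frac{1024\,b}{y_*}.\tag{5}$$
Write $\chi_{u,k}(x)=\mathbb 1\{Y^k_{u-1}(x)\le y_*\}$. If $Y^J_n(x)>y_*$, then $\sum_u\sigma_u(x)\chi_{u,J}(x)Z^J_u>y_*$. The $u$-th summand is determined by $(\mathcal F_{u-1},F_J)$, on which $Q_x$ has density $\prod_iW^J_{i,u-1}(x)$. Markov's inequality and (4) give
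$$Q_x\big(Y^J_n(x)>y_*\big)\le\frac2{y_*}\sum_u\mathbb E\big[\Lambda_{u-1}(x)\sigma_u(x)\chi_{u,J}(x)Z^J_u\big].\tag{6}$$

Condition on $\mathcal F_{u-1}$, which fixes $\Lambda_{u-1}(x)\sigma_u(x)$. Stop the martingales $k\mapsto\mu^k_{i,u}$ at the first $k$ with $\chi_{u,k}(x)=0$. When $\chi_{u,J}(x)=1$, stopping has no effect. Apply Doob's $L^2$ inequality to each stopped martingale and to their sum. Only one of them changes at each message, so
$$\mathbb E\big[\chi_{u,J}(x)Z^J_u\mid\mathcal F_{u-1}\big]\le8\sum_k\mathbb E\big[\chi_{u,k-1}(x)\,d_{u,k}^2\mid\mathcal F_{u-1}\big].\tag{7}$$
This is the step that avoids a factor of $M$.

If message $k$ is sent before step $u$, then $d_{u,k}=0$. Otherwise put $i=i(k)$, and condition on $F_{k-1}$ and all of $\xi_i$. This fixes $d_{u,k}$ and $a_{i,u}$. By (4),
$$\Lambda_{u-1}(x)\chi_{u,k-1}(x)\le4\prod_{j\ne i}W^{k-1}_{j,u-1}(x).$$
Freeze player $i$ with $x_i=a_{i,u}$. Apply Lemma 9 to the first $u-1$ steps and the guess $f_j(a)=\mathbb 1\{a_{j,u}=a\}$. This gives
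$$\mathbb E\Big[\sum_x\Lambda_{u-1}(x)\sigma_u(x)\chi_{u,k-1}(x)\,\Big|\,F_{k-1},\xi_i\Big]\le32.\tag{8}$$
Summing (6) over $x$ and using (7), (8) and (3) proves (5).

*Step 5: conclude.* Each of the following events has $Q_x$-probability at most $0.04$ on average over $x$.

1. *$Y^J_n(x)>y_*$.* By (5), the average probability is at most $102400\,\gamma^2b/N$.
2. *The target is queried at least $s$ times.* Lemma 9, applied given $F_J$, yields $\sum_xQ_x(A_u=x)\le8$ for every $u$. The average probability is thus at most $8n/(Ns)$.
3. *The target is output.* The same argument gives the bound $8K/N$.
4. *$Y^J_n(x)\le y_*$ and $|\log\Lambda_{i,n}(x)|>1/2$ for some $i$.* By (4), this implies $|\log W^J_{i,n}(x)|>0.39$. Under $Q_x(\cdot\mid F_J)$, the process $\log W^J_{i,u}(x)$ moves in at most $s$ predictable steps. Each increment has conditional range at most $3\delta$ and conditional mean in $[0,9\delta^2]$. The Azuma–Hoeffding inequality, with deviation $1/3$, bounds the probability by $2M\exp(-1/(41\gamma^2))$.

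If none of these events occurs, then $\sigma_u(x)=\mathbb 1\{A_u=x\}$ for every $u$. In that case (4) gives
$$\frac{dP_x}{dP}=\Lambda_n(x)\ge e^{-0.11}\frac{dQ_x}{dP}.$$
So the average $P_x$-probability that $x$ is not output is at least $0.84\,e^{-0.11}>3/4$. ∎

### 4.3 Guessing without Communication

Step 1 below is a discrete form of the drift representation of relative entropy; see Lehec (2013). The induction then uses the fact that a query is itself a guess by the remaining players.

**Proof (Lemma 9)** We use induction on the number of players, keeping $g$ fixed. With no players, $\Gamma=1$ and $\lambda=0$. For the inductive step, assume $\Gamma>0$. Let $\phi$ be the binary entropy function, and define
$$m_{i,u}(a)=\mathbb E[f_i(a)\mid\mathcal F_u],\qquad\beta_{i,u}(a)=\frac{\mathbb E[\eta_{i,u}m_{i,u}(a)\mid\mathcal F_{u-1}]}{m_{i,u-1}(a)},$$
$$D_{i,u}(a)=\phi(m_{i,u-1}(a))-\mathbb E[\phi(m_{i,u}(a))\mid\mathcal F_{u-1}],$$
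with $0/0=0$. All three depend only on $\xi_i$, and $|\beta_{i,u}(a)|\le\alpha$.

Write $m=m_{i,u-1}(a)$ and $m'=m_{i,u}(a)$, and condition on $\mathcal F_{u-1}$. Then $D_{i,u}(a)=\mathbb E\,\mathrm{kl}(m',m)$, and $\mathrm{kl}(m',m)\ge(m-m')^2/(2m)$ for $m'\le m$. Since $\mathbb E|m'-m|=2\mathbb E(m-m')_+$, we get $(\mathbb E|m'-m|)^2\le8mD_{i,u}(a)$. By symmetry, the same bound holds with $1-m$ in place of $m$. As $\eta_{i,u}$ is centered, for $m>0$ we obtain
$$\beta_{i,u}(a)^2\le16\alpha^2\,\frac{1-m}m\,D_{i,u}(a).\tag{9}$$

*Step 1: an inequality for $\log\Gamma$.* Let $\rho$ be the probability measure on pairs $(x,\xi)$ given by
$$\rho(x,\xi)=\Gamma^{-1}\Pr(\xi)\prod_iW_{i,n}(x)f_i(x_i).$$
By conditional independence of the players, for each $x$ the process
$$\frac{\prod_iW_{i,u}(x)\,m_{i,u}(x_i)}{\prod_{v\le u}\prod_i\big(1+\sigma_v(x)\beta_{i,v}(x_i)\big)}$$
is a martingale. Its initial values sum over $x$ to $\prod_i\mathbb E\sum_af_i(a)\le e^{-\lambda}$. Using $1+z\le e^z$ and Jensen's inequality, we get
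$$\log\Gamma+\lambda\le\mathbb E_\rho\sum_{u,i}\sigma_u(x)\beta_{i,u}(x_i).$$

For given $u$ and $x$, put $q_j=1-m_{j,u-1}(x_j)$ and $\kappa_i=\prod_{j\ne i}(1-q_j/8)$. The sum $\sum_i(q_i/8)\kappa_i$ is the probability that exactly one of certain independent events occurs, so $\sum_iq_i\kappa_i\le8$. By (9) and Cauchy–Schwarz,
$$(\log\Gamma+\lambda)_+^2\le128\alpha^2s\sum_{u,i}E_{i,u},\qquad E_{i,u}:=\mathbb E_\rho\frac{\sigma_u(x)D_{i,u}(x_i)}{m_{i,u-1}(x_i)\,\kappa_i}.\tag{10}$$

*Step 2: remove the dependence on later steps.* On $[0,1]\times[1/2,2]$, let
$$\psi(m,z)=\min\{2m,\ z-(1-m)/2\}.$$
This function is concave and at least $mz$. Each pair $(m_{j,u}(x_j),W_{j,u}(x))$ is a martingale, and the increments of different players are conditionally independent. So $\prod_j\psi(m_{j,u}(x_j),W_{j,u}(x))$ is a supermartingale.

Use $\psi(m,z)\le2m$ for player $i$, and $\psi(m,z)\le z(1-(1-m)/4)$ for the others. This yields
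$$\mathbb E\Big[\prod_jW_{j,n}(x)f_j(x_j)\,\Big|\,\mathcal F_{u-1}\Big]\le2m_{i,u-1}(x_i)\prod_{j\ne i}W_{j,u-1}(x)(1-q_j/4).$$
Since $1-q/4\le(1-q/8)^2$ and $\sigma_u(x)\le\mathbb 1\{A_u=x\}$, it follows that
$$\Gamma E_{i,u}\le2\sum_a\mathbb E\Big[D_{i,u}(a)\sum_{x:\,x_i=a}\ \prod_{j\ne i}W_{j,u-1}(x)f'_j(x_j)\Big],\tag{11}$$
where
$$f'_j(a')=\mathbb 1\{a_{j,u}=a'\}\Big(1-\frac{1-m_{j,u-1}(a')}8\Big).$$

*Step 3: apply the induction hypothesis.* Put
$$\lambda_u=\sum_j\big(1-\mathbb E\max_am_{j,u}(a)\big),\qquad H_u=\sum_{j,a}\mathbb E\,\phi(m_{j,u}(a)).$$
The family $(f'_j)_{j\ne i}$ is a guess with deficiency $\lambda'\ge(\lambda_{u-1}-1)/8$. In particular, $1+\lambda'\ge(1+\lambda_{u-1})/8$.

Conditioning on $\xi_i$ fixes $D_{i,u}(a)$ and freezes player $i$. By induction, the inner sum in (11) has conditional expectation at most $512/(1+\lambda_{u-1})^2$. Therefore
$$\Gamma\sum_{u,i}E_{i,u}\le2^{10}\sum_u\frac{H_{u-1}-H_u}{(1+\lambda_{u-1})^2}.\tag{12}$$

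*Step 4: sum the entropy decrements.* For $z\in[0,1]$,
$$\phi(z)\le z\log(e/z)\le gz+\frac1{ML}.$$
For each player $j$, replace the largest $m_{j,u}(a)$ by one minus itself, which leaves $\phi$ unchanged. The resulting $L$ numbers sum to at most $2(1-\max_am_{j,u}(a))$. Hence $H_u\le2g\lambda_u+1\le2g(1+\lambda_u)$.

Since $H_u$ is nonincreasing, the sum on the right of (12) is at most
$$\int_0^\infty\min\{1,(2g/z)^2\}\,dz=4g.$$
Together with (10), this gives
$$\Gamma(\log\Gamma+\lambda)_+^2\le2^{19}\alpha^2sg\le2.\tag{13}$$
If $\Gamma>8/(1+\lambda)^2$, then
$$\log\Gamma+\lambda>\log8+\lambda-2\log(1+\lambda)\ge(1+\lambda)/2.$$
The left side of (13) would then exceed 2, a contradiction. ∎

### 4.4 The Upper Bounds

Put $\Delta=\varepsilon/(4K)$. A *plan* is a choice by each player of its coordinates of a list. The team can display a plan even if no player knows the resulting joint list.

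To make the players agree, we use shared exponential perturbations, as in Kalai and Vempala (2005), and shared random rounding, as in Impagliazzo et al. (2022).

**Lemma 10** *Given $p\le2N$ numbered plans, the players can agree in $O_K(p\log^3N/\varepsilon^2)$ rounds on a plan whose click probability is within $\Delta$ of the best. The failure probability is at most $1/(100K)$.*

**Proof** Let $\pi=1/(300K)$. Add to each click probability an independent shared exponential bonus with mean $\zeta=\Delta/\log(2N/\pi)$. Except with probability $\pi$, all bonuses are at most $\Delta$.

Condition on which plan has the largest perturbed value, and on the other bonuses. By memorylessness, the winning margin exceeds $\pi\zeta$ except with probability $\pi$.

Display each plan $O(\log(MN/\pi)/(\pi\zeta)^2)$ times. By Hoeffding's inequality, all estimates of all players are accurate to $\pi\zeta/2$ except with probability $\pi$. Every player then finds the same winner. ∎

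**Proof (Theorem 7 and the upper bounds in Theorem 4)** Put $\Phi=M\log^3N$, so that $\log(M\Phi)=O(g)$. If $N$ is below a constant depending on $K$, apply the greedy selection of Step 3 to all items. This takes $O_K(\varepsilon^{-2})$ rounds, so we may assume that $N$ is large.

*Step 1: pivots and threshold.* Draw a shared uniformly random set $S$ of $\lceil100K\Phi\rceil$ items. Apply Lemma 10 to the lists $(x,\dots,x)$ with $x\in S$. Do this $K$ times, removing each winner, and call the winners *pivots*. This takes $O_K(M\log^6N/\varepsilon^2)$ rounds, which is $O_K(N/(M\varepsilon^2))$ because $M\le\log_2N$.

Let $w_0$ be the least attraction of a pivot. Every other item of $S$ has attraction at most $w_0+\Delta$. By Chebyshev's inequality, $S$ contains more than $K$ of the best $\lceil N/\Phi\rceil$ items, except with probability $0.02$. In that case at most $N/\Phi$ items have attraction above $w_0+\Delta$.

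Take a grid of mesh $\Delta$ with a shared uniform shift, and let $\theta$ be its first point at or above $w_0+\Delta$. In $O_K(g/\varepsilon^2)$ rounds, all players estimate $w_0$ to within $\Delta/200$, except with probability $0.01$. They then all compute $\theta$ correctly, except with a further probability $0.01$.

If $\theta>1-\Delta$, the pivots have loss at most $3\Delta$, and the team outputs them. Otherwise put $V=\theta(1-\theta)\ge\Delta/2$.

*Step 2: screening.* An item *passes* if the mean of at least $n_0=\lceil C_KgV/\Delta^2\rceil$ independent samples of its attraction is at least $\theta+\Delta/2$. Call it an error if an item with $w\le\theta$ passes, or an item with $w\ge\theta+\Delta$ fails. By monotonicity, the worst cases are $w=\theta$ and $w=\theta+\Delta$, where the variance is at most $3V$. By Bernstein's inequality, each error has probability at most $1/(100KM\Phi)$.

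Each player $i$ obtains a set $U_i$ of passing items in one of three ways.

(a) *Problem A, or Problem C with $K=1$ or $\theta\le3\Delta$.* Each player uses its own samples. This takes $Nn_0=O_K(gN/\varepsilon^2)$ rounds, and only $O_K(gN/\varepsilon)$ when $\theta\le3\Delta$.

(b) *Problem B.* After each sampling round, all players display their observed bits through their actions in one extra round. This takes $2N\lceil n_0/M\rceil=O_K(N+gN/(M\varepsilon^2))$ rounds.

(c) *Problem C with $K\ge2$ and $\theta>3\Delta$.* Let $M'=\min\{M,\lceil V/\Delta\rceil\}$, and display each item for $h=\lceil n_0/M'\rceil$ rounds. The first $M'$ players then broadcast their counts in turn. Each message has $d=N\lceil\log_2(h+1)\rceil$ bits.

For one use of the channel in (c), draw a shared uniform pivot $x$, and let $y$ differ from $x$ only in the sender's coordinate. For input 0, the sender makes the list $(x,\dots,x)$. For input 1, it puts $y$ in position 1 or 2, with equal probability. The output is whether position 2 is clicked.

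Input 0 never gives such a click. Given $x$, input 1 gives one with probability
$$\tfrac12\big[(1-w(x))w(y)+(1-w(y))w(x)\big]\ge\tfrac12w(x)(1-w(x)).$$
Since $\theta/3\le w_0\le\theta$, the average over the pivots is at least $v=V/(6K)$.

Use a shared codebook of $2^d$ uniform binary words of length $t$. A listener discards every word that has a 0 in a round where position 2 was clicked. The true word survives, and each other word survives with probability at most $(1-v/4)^t$. So $t=O((d+\log M)/v)$ makes all decodings correct, except with probability $0.01$.

As $M'\le3V/\Delta$, case (c) takes $O_K(Nh+N\log(h+1)/\varepsilon)$ rounds. Here
$$h=O_K\Big(\frac g\varepsilon\Big(1+\frac1{M\varepsilon}\Big)\Big),\qquad\log(h+1)=O_K\Big(g+\frac1{M\varepsilon}\Big),$$
so this is within the bound of Theorem 7.

*Step 3: the final list.* Fix an optimal set of $K$ items, and call a member *essential* if $w\ge\theta+\Delta$. Except with probability $0.01$, all essential items lie in every $U_i$. Also $\mathbb E|\bigcup_iU_i|\le2N/\Phi$.

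Hash the items independently into $\lceil200KN/\Phi\rceil$ buckets, using the shared seed. For each bucket, player $i$ takes its own coordinate of some member of $U_i$ in that bucket, or coordinate 1 if there is none. Each bucket thus defines a joint item. Except with probability $0.01$, no essential item shares its bucket with another member of $\bigcup_iU_i$. Every essential item is then the item of its bucket.

Let the *pool* consist of the bucket items and the pivots. A nonessential optimal item has attraction below $w_0+3\Delta$, and can be replaced by an unused pivot. So the pool contains a list with loss at most $3K\Delta$.

For $k=1,\dots,K$, choose $z_k$ by applying Lemma 10 to the plans $(z_1,\dots,z_{k-1},z,\dots,z)$, with $z$ in the pool. Some best completion of $(z_1,\dots,z_{k-1})$ contains an item $z^*$ of largest marginal gain. Either this completion already contains $z_k$, or exchanging $z^*$ for $z_k$ lowers its click probability by at most $\Delta$. The final loss is therefore at most $4K\Delta=\varepsilon$.

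This step takes $O_K((N/\Phi)\log^3N/\varepsilon^2)=O_K(N/(M\varepsilon^2))$ rounds. The failure probabilities sum to less than $1/3$. Every player stops at the stated deadline, whether or not a failure has occurred. ∎

## 5 Conclusion

For fixed list length, $N\ge200K$ and $\varepsilon\le1/22$, we determined the learning time of all three information structures up to powers of $\log(ML)$. With hidden actions and private clicks, a single position gives at most a logarithmic speed-up over one agent. A second position raises the speed-up to about $\min\{M,1/\varepsilon\}$, and no fixed number of further positions improves its order beyond logarithmic factors.

Two questions remain open. The lower bound of Theorem 5 is explicit in $K$, but our upper bound does not match it when $K$ grows. Also, for $K\ge2$ our argument counts rounds and not their losses, so it does not determine the minimax cumulative regret.
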